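# Learning to Execute Algorithms Exactly from Random Transitions: A Sharp Threshold for the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide two-layer ReLU networks are known to learn binary algorithms exactly when the training set lists the instructions as orthonormal vectors and a task-specific encoder marks the instructions that apply to the current state. We ask whether they can do so with neither aid. We train the same architecture on uniformly random $k$-bit states, each labeled by its successor. For every transition map of fixed polynomial degree $r$, the Neural Tangent Kernel (NTK) predictor has a sharp threshold $n_*=\Theta(k^{r+1/3})$. With at least $(1+\varepsilon)n_*$ examples it is correct on all $2^k$ states, and with at most $(1-\varepsilon)n_*$ it errs on some state, in both cases with probability tending to one. The leading constant is explicit in terms of the ground-state energy of the $r$-spin glass. For $\ell$-bit permutations and addition, the thresholds are asymptotically about $0.46\,\ell^{4/3}$ and $2.57\,\ell^{7/3}$. Every template-matching algorithm has an implementation of degree at most two, so the result extends to multiplication and to Subtract and Branch if Negative (SBN) instructions. Above the threshold, an ensemble of constant size suffices.

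## 1 Introduction

A network that executes an algorithm must be correct at every state it may visit, so a small average error is not enough. Back de Luca, Giapitzakis and Fountoulakis [1, Theorem 5.1] proved a guarantee of this kind: the sign of the NTK predictor of a two-layer ReLU network gives the correct next state on every test input.

Their theorem requires the algorithm to be known when the data are prepared. Each training example is one instruction. An encoder, also used at test time, finds the instructions that match the state and maps them to orthonormal vectors. A further assumption limits the "unwanted correlations" between instructions. In [1, Section 7] they ask whether exact learning survives when examples are correlated or when the instructions must be inferred from traces.

We answer this for one-step traces from random states, keeping their architecture, kernel and loss. Each of our examples superposes many instructions, two typical inputs have inner product close to $1/2$, and the network is not told which bits interact.

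**Contributions.**

1. **Exact learning without instructions, orthogonality or a task-specific encoder.** For a transition map of degree $r$ on $k$ bits, $O(k^{r+1/3})$ random transitions make the NTK predictor correct on every state. There is no assumption on unwanted correlations, and every template system can be implemented with $r\le2$.
2. **The sample complexity, with its leading constant.** We determine the threshold $n_*$, show that the worst-case margin is $1-(n_*/n)^{3/2}+o(1)$ around and above it, and prove failure at every sample size below $(1-\varepsilon)n_*$.
3. **Constant ensemble complexity.** Since the margin is constant, the $O(\ell^2)$ networks used in [1] can be replaced by $O(1)$ networks, and by one when $n\ge4n_*$.

We use more examples than the $O(\ell)$ designed ones of [1], although still polylogarithmically many in the number of states. The lower bound shows that this predictor cannot avoid the increase on random data.

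## 2 Literature review

The NTK was introduced in [2], and the Gaussian description of trained wide networks is from [3]. The closest work is [1]. Its extension to graph neural networks [4] handles graphs of varying size, but keeps the orthogonalizing encoder and the training set of instructions. Papazov et al. [5] learn algorithms from behavior traces and certify the discrete controllers extracted from their trained models. Their guarantees for the neural controllers rest on empirically supported assumptions. György et al. [6] show that exact learning from random examples can take exponentially many samples even for linear classifiers, so some restriction on the target is needed.

For the mean squared error, inner-product kernels learn polynomials of degree $r$ from about $k^r$ examples [7, 8]. Those results do not control the worst state. Van Doornmalen et al. [9] determine the minimax sample complexity of uniformly estimating low-degree polynomials from noisy labels. Our labels are noiseless, and the error we study comes from the predictor itself. We are not aware of an earlier result identifying the exponent $r+1/3$ or the threshold constant.

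Several of our tools are borrowed. The view of the high-degree part of a kernel as a ridge penalty is from [7, 8]. Lemmas A.2(iv) and C.1 adapt standard kernel sampling arguments; see [10]. Lemma A.3 is a variant of Pisier's inequality [11], proved by the method of Ivanisvili, van Handel and Volberg [12]. The Gaussian comparison uses the interpolation method of [13, 14]. The lower bound for small samples uses the Boolean Bohnenblust–Hille inequality [15].

## 3 Notation and preliminaries

We write bits as signs, with $+1$ for a set bit, and put $\Omega=\{\pm1\}^k$. Every $h:\Omega\to\mathbb R$ has an expansion $h=\sum_{S\subseteq[k]}\hat h(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Its degree is the largest $|S|$ with $\hat h(S)\ne0$. We write $h^{=q}$, $h^{\le q}$ and $h^{>q}$ for the parts of the indicated degrees. For functions, $\|h\|_2$ refers to the uniform probability measure. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm.

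**Model and NTK results.** As in [1], the network is $F(v)=W^2\operatorname{ReLU}(W^1v)$, with Gaussian initialization in the NTK parametrization, trained on the mean squared error. For unit inputs in $\mathbb R^{k'}$ with inner product $s$, the NTK of each output coordinate is $\vartheta(s)/k'$, where
$$\vartheta(s)=\frac{2s(\pi-\arccos s)+\sqrt{1-s^2}}{2\pi}.$$
The covariance kernel at initialization is $\mathcal K=\big(s(\pi-\arccos s)+\sqrt{1-s^2}\big)/(2\pi k')$. The difference between the two kernels is positive semidefinite.

**Theorem 3.1** ([3], in the form of [1, Theorem 3.1]). *Suppose the NTK matrix $\Theta(X,X)$ of the training inputs is positive definite, and put $u=\Theta(X,X)^{-1}\Theta(X,v)$ for a unit vector $v$. In the infinite-width limit, the $i$-th output at $v$ of the network trained to convergence is Gaussian. Its mean is $\sum_ju_jy_{ji}$, where $y_j$ is the $j$-th label, and its variance is $\mathcal K(v,v)-2u^\top\mathcal K(X,v)+u^\top\mathcal K(X,X)u$.*

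This mean is the *NTK predictor*.

**Spin glass constants.** Let $\Gamma$ be the centered Gaussian field on $\Omega$ with covariance $(x^\top x'/k)^r$. The limit
$$E_r=\lim_{k\to\infty}k^{-1/2}\,\mathbb E\max_{x\in\Omega}\Gamma(x)$$
exists and is positive [16, 17]. We have $E_1=\sqrt{2/\pi}$. The number $E_2/\sqrt2$ is the ground-state energy of the Sherrington–Kirkpatrick model, numerically $0.763$ [18].

## 4 Algorithmic execution via low-degree transitions

An algorithm is executed by iterating a *transition map* $f=(f_1,\dots,f_k):\Omega\to\Omega$. The degree of $f$ is the largest degree of an $f_i$.

In a template system [1], the state is partitioned into blocks of bounded size. A template pairs a configuration of one block with a $k$-bit label. The next state is the bitwise OR of the labels of the matching templates. If blocks have at most $s$ bits and at most $c$ templates write to any one bit, then $f$ has degree at most $cs$. All four constructions of [1] therefore have bounded degree. Storing intermediate values reduces the degree to two, even when $c$ is unbounded.

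**Lemma 4.1.** *Consider a template system on $k$ bits whose labels contain $m$ ones in total, with at most $c\ge1$ templates writing to any bit. It is simulated by a transition map of degree at most two on $O((k+m)\log 2c)$ bits, using $O(\log2c)$ steps per original step. For bounded $c$, these quantities are $O(k)$ and $O(1)$.*

The construction is in Appendix B.

### 4.1 Algorithmic example: binary addition

Let the state consist of two $\ell$-bit numbers, and iterate
$$(p,q)\mapsto\big(p\ \mathrm{XOR}\ q,\ \ 2(p\ \mathrm{AND}\ q)\bmod 2^\ell\big).$$
Each step preserves $p+q$ modulo $2^\ell$, and after $j$ steps the $j$ lowest bits of $q$ vanish. After $\ell$ steps, $p$ is the sum modulo $2^\ell$. Padding the summands with one zero gives the full sum. Here $k=2\ell$ and the degree is two.

## 5 Exact learnability Part I: the threshold for the NTK predictor

### 5.1 Input specification

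The network receives every bit together with its negation:
$$\tilde x=\frac{(\mathbf 1+x,\ \mathbf 1-x)}{2\sqrt k}\in\mathbb R^{2k}.$$
This unit vector does not depend on the task.

**Training dataset.** The states $X=(x_1,\dots,x_n)$ are independent and uniform on $\Omega$. The examples are $(\tilde x_j,f(x_j))$, with any repetitions removed.

**Test inputs.** Every state is a test input. Let $\mu_i(x)$ be the NTK predictor for output bit $i$ at $\tilde x$, and define the worst-case margin
$$M=\min_{i\in[k]}\ \min_{x\in\Omega}\ f_i(x)\mu_i(x).$$
If $M>0$, iterating the sign of the predictor reproduces every execution of the algorithm, of any length.

With $t=x^\top x'/k$, the NTK is $K(x,x')/(2k)$, where
$$K(x,x')=\vartheta\Big(\frac{1+t}2\Big)=\sum_{q\ge0}a_qt^q .$$
The $a_q$ are positive and sum to one (Appendix A). Put $\gamma_r=\sum_{q>r}a_q$.

### 5.2 NTK predictor threshold theorem

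**Theorem 5.1 (Sharp threshold for exact learning).** *Fix $r\ge1$ and $\varepsilon\in(0,1)$. For each large $k$, let $f$ be any transition map of degree $r$, and set*
$$w=\max_i\|f_i^{=r}\|_2\in[2^{1-r},1],\qquad n_*=\Big(\frac{\gamma_rE_r\,w}{a_r}\Big)^{2/3}\binom kr k^{1/3}.$$
*The following hold for every sequence $n=n(k)\ge1$ as $k\to\infty$.*

*(a) If $n\ge\varepsilon n_*$, then*
$$M=1-(n_*/n)^{3/2}+o(1)\quad\text{in probability}.$$
*In particular, if $n\ge(1+\varepsilon)n_*$, then with probability tending to one, $\operatorname{sign}\mu_i(x)=f_i(x)$ for all $i$ and all $x\in\Omega$.*

*(b) If $n\le(1-\varepsilon)n_*$, then $M<0$ with probability tending to one.*

*Proof outline.* Fix an output bit $g=f_i$ with predictor $\mu$, and put $\theta=k^r/n$. Near the threshold, the part of $K$ above degree $r$ acts as a ridge penalty. It shrinks $g^{=r}$ by a fraction $\lambda\sim(\gamma_r/a_r)\binom kr/n$. The sampling fluctuation of this shrinkage is described by
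$$W(x)=\frac\lambda n\sum_{j=1}^ng^{=r}(x_j)\sum_{|S|=r}\chi_S(x_j)\chi_S(x).$$
We show that $W$ approximates $\mu-g$ at all $2^k$ states simultaneously (Proposition C.3).

At a typical state, $W$ fluctuates on the scale $\theta^{3/2}$. Its extremes match those of a rescaled $r$-spin glass, so they are larger by a factor of order $\sqrt k$ (Proposition C.4). The margin vanishes when $\sqrt k\,\theta^{3/2}$ reaches a constant, which gives $n_*$.

For $n\le k^{r+1/10}$ we argue differently. Correct signs would force $\mu$ to be nearly bounded. The Bohnenblust–Hille inequality would then allow less Fourier weight on irrelevant bits than interpolation of the data requires. Appendices C and D contain the complete proof. ∎

**Remark 5.1 (The four tasks).** Differentiating $\vartheta$ at $1/2$ gives, with $z=1/(\sqrt3\pi)$,
$$a_1=\tfrac13+\tfrac z4,\qquad \gamma_1=\tfrac13-z,\qquad a_2=\tfrac{5z}{12},\qquad\gamma_2=\tfrac13-\tfrac{17z}{12}.$$
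Permutations and addition have $w=1$. For the other two tasks we apply Lemma 4.1 to the constructions of [1].

| Task | State size $k$ | Degree | Threshold $n_*$ |
|---|---|---|---|
| Permutation | $\ell$ | $1$ | $\approx0.46\,\ell^{4/3}$ |
| Addition | $2\ell$ | $2$ | $\approx2.57\,\ell^{7/3}$ |
| Multiplication | $O(\ell)$ | $\le2$ | $O(\ell^{7/3})$ |
| SBN with $\ell$ memory cells | $O(\ell\log\ell)$ | $\le2$ | $O((\ell\log\ell)^{7/3})$ |

**Remark 5.2 (Random testing misses the errors).** Suppose $k^{r+\varepsilon}\le n\le(1-\varepsilon)n_*$. By Lemmas A.1 and C.1, the probability of an error on a fresh random state is smaller than every inverse polynomial in $k$. Nevertheless, by (b), the predictor is not exact.

## 6 Exact learnability Part II: ensembles of constant size

We now pass from the mean predictor to randomly initialized networks.

**Corollary 6.1.** *In the setting of Theorem 5.1, fix any $\varepsilon>0$ and an integer*
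$$N>\frac{\ln2}{\big(1-(1+\varepsilon)^{-3/2}\big)^2}.$$
*Train $N$ independently initialized infinite-width networks on the same $n\ge(1+\varepsilon)n_*$ examples. With probability tending to one, the sign of their average equals $f$ on all of $\Omega$. For $n\ge4n_*$, one network suffices.*

*Proof.* Choose $0<M_0<1-(1+\varepsilon)^{-3/2}$ with $NM_0^2>\ln2$. By Theorem 5.1, $M\ge M_0$ with probability tending to one. Condition on such a sample.

Replacing $\mathcal K$ by the NTK can only increase the variance in Theorem 3.1. That variance is therefore at most
$$\frac{1-K(x,X)K(X,X)^{-1}K(X,x)}{2k}\le\frac1{2k}.$$
A given bit at a given state is thus wrong with probability at most $e^{-NM_0^2k}$. The union bound gives $k2^ke^{-NM_0^2k}\to0$. For $\varepsilon=3$ we may take $N=1$, because $(7/8)^2>\ln2$. ∎

## 7 Limitations and future work

We have determined how many random transitions the NTK predictor needs to execute an algorithm exactly when it is given neither the instructions nor their block structure.

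As in [1], the width is infinite and the memory is bounded. The result is asymptotic, and our error terms decay slowly, so the constants need not be accurate at small $k$. The lower bound concerns this predictor and correctness on all states. It does not apply to learners that search for the relevant bits, or to correctness on reachable states alone. The examples show one step from a uniform state, including any intermediate bits introduced by Lemma 4.1. Thresholds for states sampled along executions, and for networks that learn features, remain open.

## References

1. A. Back de Luca, G. Giapitzakis, K. Fountoulakis. Learning to add, multiply, and execute algorithmic instructions exactly with neural networks. arXiv:2502.16763, 2025.
2. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
3. J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
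4. M. Fetrat Qharabagh, A. Back de Luca, G. Giapitzakis, K. Fountoulakis. Learning to execute graph algorithms exactly with graph neural networks. arXiv:2601.23207, 2026.
5. H. Papazov, F. D'Angelo, N. Flammarion. Differentiable exact learning. arXiv:2611.21486, 2026.
6. A. György, T. Lattimore, N. Lazić, C. Szepesvári. Beyond statistical learning: exact learning is essential for general intelligence. arXiv:2506.23908, 2025.
7. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
8. S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*, 2022.
9. J. van Doornmalen, M. Molina, V. Verdugo, J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.
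10. F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
11. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
12. P. Ivanisvili, R. van Handel, A. Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.*, 2020.
13. P. Carmona, Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
14. V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.
15. A. Defant, M. Mastyło, A. Pérez. On the Fourier spectrum of functions on Boolean cubes. *Math. Ann.*, 2019.
16. D. Panchenko. The Parisi formula for mixed $p$-spin models. *Ann. Probab.*, 2014.
17. A. Auffinger, W.-K. Chen. Parisi formula for the ground state energy in the mixed $p$-spin model. *Ann. Probab.*, 2017.
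18. A. Crisanti, T. Rizzo. Analysis of the ∞-replica symmetry breaking solution of the Sherrington–Kirkpatrick model. *Phys. Rev. E*, 2002.
19. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# Appendix

## A Notation and preliminaries

Constants $C,c>0$ do not depend on $k$, $n$ or the target, and $k$ is large. Unless stated otherwise, $n\le k^{2r+1}$. Put
$$L=4r+2,\qquad\tau=\ln k,\qquad\theta=k^r/n,\qquad D_q=\tbinom kq,\qquad Q_q(x,x')=\sum_{|S|=q}\chi_S(x)\chi_S(x').$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(k^{-A})$ for every fixed $A$. We write $Y\prec Z$ if, for every fixed $\epsilon>0$, we have $|Y|\le k^\epsilon Z$ w.o.p. These estimates are uniform in the target, in $n$ and in all indices. Polynomially many of them may therefore be imposed at once.

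**The spectrum of $K$.** We have $\vartheta(0),\vartheta'(0)>0$ and
$$2\pi\vartheta''(s)=2(1-s^2)^{-1/2}+(1-s^2)^{-3/2}.$$
Hence $\vartheta(s)=\sum_m\vartheta_ms^m$, where the $\vartheta_m$ are nonnegative, infinitely many are positive, and their sum is $\vartheta(1)=1$. It follows that $a_q=\sum_m\vartheta_m2^{-m}\binom mq>0$ and $\sum_qa_q=1$.

Draw $m$ with probability $\vartheta_m$, and let $U$ be the set of values of $m$ independent uniform indices in $[k]$. Then $K(x,x')=\mathbb E\prod_{i\in U}\frac{1+x_ix_i'}2$. Expanding the product gives
$$K=\sum_{q=0}^k\nu_qQ_q,\qquad\nu_{|S|}=\mathbb E\big[2^{-|U|}\mathbf 1\{S\subseteq U\}\big].$$
So the $\nu_q$ are positive and nonincreasing, and $\sum_qD_q\nu_q=1$. For fixed $q$, bounded convergence gives $D_q\nu_q=\mathbb E\big[2^{-|U|}\binom{|U|}q\big]\to a_q$. In particular, $\nu_q\asymp k^{-q}$.

Write $K_{>m}=\sum_{q>m}\nu_qQ_q$, $\mathbf K=K(X,X)$, and
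$$\mathbf K_{>m}=K_{>m}(X,X)=\bar\gamma_mI+\Delta_m,$$
where $\Delta_m$ has zero diagonal. For fixed $m$, $\bar\gamma_m\to\gamma_m>0$.

The reproducing kernel norm is $\|h\|_{\mathcal H}^2=\sum_S\hat h(S)^2/\nu_{|S|}$. With $K_x=K(x,\cdot)$, we have $h(x)=\langle h,K_x\rangle_{\mathcal H}$ and $\|K_x\|_{\mathcal H}=1$. We will often use
$$\|h\|_\infty\le\|h\|_{\mathcal H},\qquad\|h^{>m}\|_2^2\le\nu_{m+1}\|h\|_{\mathcal H}^2.\tag{1}$$

### A.1 Useful results

Besides the inequalities of Hoeffding and McDiarmid and Gaussian concentration, we use four published facts.

- **Granularity** [19, Exercise 1.11]. The Fourier coefficients of a $\pm1$-valued function of degree at most $r$ are integer multiples of $2^{1-r}$. Hence at most $4^{r-1}$ are nonzero, and the function depends on at most $r4^{r-1}$ bits.
- **Hypercontractivity** [19, Theorem 9.21]. If $h$ has degree at most $d$ and $s\ge2$, then $\|h\|_{L^s}\le(s-1)^{d/2}\|h\|_2$.
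- **Bohnenblust–Hille** [15]. If $h$ has degree at most $m$, then $\sum_S|\hat h(S)|^{2m/(m+1)}\le C_m\|h\|_\infty^{2m/(m+1)}$.
- **Matrix Bernstein** [20]. Let $v_j\in\mathbb R^d$ be independent with $\|v_j\|^2\le R$, and put $\Sigma=\sum_j\mathbb Ev_jv_j^\top$. With probability at least $1-2de^{-u}$, we have $\|\sum_jv_jv_j^\top-\Sigma\|\le C(\sqrt{R\|\Sigma\|u}+Ru)$. We always take $u=\tau^2$.

**Lemma A.1 (Values at a random state).** *Let $h$ be a random function with $\|h\|_{\mathcal H}\le k^C$ and $\|h\|_2\prec\sigma$, where $\sigma\ge k^{-C}$ is deterministic. If $z$ is uniform and independent of $h$, then $h(z)\prec\sigma$.*

*Proof.* Fix $A$ and $\epsilon$. By (1) and Chebyshev's inequality, $\mathbb P(|h^{>d}(z)|>\sigma)=O(k^{-A})$ for a large constant $d$. By hypercontractivity and Markov's inequality with a large constant moment, $\mathbb P(|h^{\le d}(z)|>k^\epsilon\|h\|_2)=O(k^{-A})$. ∎

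**Lemma A.2 (Geometry of the sample).** *Let $1\le m\le L$.*

*(i) W.o.p., $\mathbf K\succeq cI$ and $\|\mathbf K_{>L}\|\le2$.*

*(ii) If $n\le k^{m+1}$, then $\|\Delta_m\|\prec\sqrt{n/k^{m+1}}$.*

*(iii) Let $\Phi\in\mathbb R^{n\times d}$ contain the values on $X$ of $d\le k^C$ fixed orthonormal functions bounded by $C$. Then $\|\Phi^\top\Phi/n-I\|\prec\sqrt{d/n}+d/n$.*

*(iv) For each $\epsilon>0$, w.o.p. every $h$ satisfies $\|h\|_2^2\le k^\epsilon(\|h(X)\|^2+\|h\|_{\mathcal H}^2)/n$.*

*(v) Put $\rho_j(x)=x^\top x_j/\sqrt k$. W.o.p., every $x\in\Omega$ satisfies $\sum_{j:|\rho_j(x)|>\tau}\rho_j(x)^2\le16k$, and there is a decomposition*
$$K_{>m}(X,x)=\mathbf s(x)+\mathbf s'(x),\qquad\|\mathbf s(x)\|_1\le C,\qquad\|\mathbf s'(x)\|_\infty\le C\tau^{m+1}k^{-(m+1)/2}.$$

*Proof.* (i) By (1), $\|K_{>m}(x,\cdot)\|_2^2\le\nu_{m+1}$. Lemma A.1 gives
$$K_{>m}(x_i,x_j)\prec k^{-(m+1)/2}\qquad(i\ne j).\tag{2}$$
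Since $n\le k^{L/2}$, we get $\|\Delta_L\|\prec k^{-1/2}$. Both claims follow, using $\mathbf K\succeq\mathbf K_{>L}$.

(ii) Put $\eta=n/k^{m+1}\le1$. For disjoint $I,I'\subseteq[n]$, let $B=K_{>m}(X_I,X_{I'})$. Given $X_I$, the columns $v_j$ of $B$ are independent, and
$$\mathbb Ev_jv_j^\top=\sum_{|S|>m}\nu_{|S|}^2\chi_S(X_I)\chi_S(X_I)^\top\preceq\nu_{m+1}K_{>m}(X_I,X_I).$$
By (2), w.o.p. all columns equal their truncations $v_j\mathbf 1\{\|v_j\|^2\le k^\epsilon\eta\}$. Matrix Bernstein for the truncations gives $\|B\|^2\prec\eta(1+\|\Delta_m\|)$.

Now halve $[n]$ recursively. This writes $\Delta_m$ as a sum of $O(\log k)$ block-diagonal matrices whose nonzero blocks have the form $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. There are fewer than $n$ such blocks. Thus $\|\Delta_m\|^2\prec\eta(1+\|\Delta_m\|)$, which implies the claim.

(iii) Apply matrix Bernstein to the rows of $\Phi/\sqrt n$.

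(iv) Let $\psi(x)=(\sqrt{\nu_{|S|}}\chi_S(x))_{|S|\le L}$, so $\|\psi(x)\|\le1$. Put $\Xi=\mathbb E\psi\psi^\top$, $\widehat\Xi=\frac1n\sum_j\psi(x_j)\psi(x_j)^\top$ and $\zeta=k^{\epsilon/2}/n$. The vectors $(\Xi+\zeta I)^{-1/2}\psi(x_j)/\sqrt n$ have squared norm at most $k^{-\epsilon/2}$. Matrix Bernstein gives $\widehat\Xi\succeq\Xi-\frac12(\Xi+\zeta I)$ w.o.p. Evaluating this at the vector $(\hat h(S)/\sqrt{\nu_{|S|}})_{|S|\le L}$ yields
$$\|h^{\le L}\|_2^2\le\tfrac2n\|h^{\le L}(X)\|^2+\zeta\|h\|_{\mathcal H}^2.$$
To finish, use $\|h^{>L}(X)\|^2\le\|\mathbf K_{>L}\|\|h\|_{\mathcal H}^2\le2\|h\|_{\mathcal H}^2$ and $\|h^{>L}\|_2^2\le\|h\|_{\mathcal H}^2/n$.

(v) For fixed $x$, the $\rho_j$ are independent and $\mathbb Ee^{\rho_j^2/4}\le\sqrt2$. Hence
$$\mathbb E\exp\big(\tfrac18\rho_j^2\mathbf 1\{|\rho_j|>\tau\}\big)\le1+\sqrt2e^{-\tau^2/8}\le1+1/n.$$
The first claim fails at $x$ with probability at most $e^{1-2k}$, and we take a union bound over $\Omega$.

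Put $\rho=x^\top x'/\sqrt k$. The recursion $(q+1)Q_{q+1}=\sqrt k\rho\,Q_q-(k-q+1)Q_{q-1}$ gives
$$|Q_q(x,x')|\le C\sqrt{D_q}\,(1+|\rho|)^q\qquad(q\le L).\tag{3}$$
Regard $R=\sum_{q>m}a_q(\rho/\sqrt k)^q$ as a function of $x'$. Then $|R|\le k^{-(m+1)/2}|\rho|^{m+1}$, so $\|R\|_2\le Ck^{-(m+1)/2}$. Also $K_{>m}(x,\cdot)=R-R^{\le m}$. By symmetry, $R^{=q}$ is a multiple of $Q_q(x,\cdot)$, so $|R^{=q}|\le\|R\|_2|Q_q|/\sqrt{D_q}$. Therefore
$$|K_{>m}(x,x')|\le Ck^{-(m+1)/2}(1+|\rho|)^{m+1}.$$
Let $\mathbf s(x)$ keep the entries with $|\rho_j|>\tau$, and let $\mathbf s'(x)$ keep the others. The bounds follow from $|\rho_j|^{m+1}\le k^{(m-1)/2}\rho_j^2$. ∎

The failure probabilities in (i)–(iv) are too large for a union bound over $\Omega$. The next lemma lets us take that union bound over auxiliary variables, with the sample held fixed.

**Lemma A.3 (Leave-one-out Pisier inequality).** *Let $V(X)$ take values in a finite-dimensional space $\ell_\infty$. Let $\delta_j=V-V_j$, where $V_j$ does not depend on $x_j$ and $\|\delta_j\|_\infty\le k^C$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(p)$ variables, independent of $X$. Suppose that*
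$$\Big\|\sum_j(p-\xi_j)\delta_j(X)\Big\|_\infty\prec\sigma$$
*uniformly in $p\in(0,1)$, for a deterministic $\sigma\ge k^{-C}$. Then $\|V-\mathbb EV\|_\infty\prec\sigma$.*

*Proof.* Form $X^\xi$ by independently resampling each $x_j$ with $\xi_j=1$. Put $\varphi(p)=\mathbb E[V(X^\xi)\mid X]$, so that $\varphi(0)=V(X)$ and $\varphi(1)=\mathbb EV$. Differentiating the law of $\xi$ gives
$$-\varphi'(p)=\frac1{p(1-p)}\mathbb E\Big[\sum_j(p-\xi_j)\delta_j(X^\xi)\Bigm|X\Big].$$
We replaced $V$ by $\delta_j$ in the $j$-th term because, given $X$, the variable $V_j(X^\xi)$ is independent of $\xi_j$. Since $\mathbb E|p-\xi_j|=2p(1-p)$, we have $\|\varphi'\|_\infty\le2nk^C$.

The pairs $(X^\xi,\xi)$ and $(X,\xi)$ have the same law. For fixed $s\ge1$ and $\epsilon>0$, the hypothesis, the deterministic bound on $\delta_j$ and Jensen's inequality give
$$\big(\mathbb E\|\varphi'(p)\|_\infty^s\big)^{1/s}\le\frac{2k^\epsilon\sigma}{p(1-p)}.$$
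Integrate this over $[p_0,1-p_0]$, where $p_0=k^{-C'}$ and $C'$ is large enough that $4nk^Cp_0\le\sigma$. Use the deterministic bound on the two remaining intervals. Then $(\mathbb E\|V-\mathbb EV\|_\infty^s)^{1/s}\le Ck^\epsilon\sigma\ln k$. Markov's inequality with large $s$ completes the proof. ∎

## B Constructive proof of Lemma 4.1

There are $O(k)$ templates. Testing one takes a bounded number of gates with at most two inputs. Balanced OR trees then compute the next state. The resulting circuit has size $O(k+m)$ and depth $d=O(\log2c)$.

Insert copy gates so that all wires join consecutive layers and the $k$ outputs form layer $d$. The size is now $O(d(k+m))$. Identify layer $d$ with the input layer, give each gate one state bit, and update all gates simultaneously.

Each new bit depends on at most two old bits, so the degree is at most two. After $d$ updates the input layer holds $f(x)$, whatever the other layers held initially. The last claim follows from $m\le ck$. ∎

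## C Proof of the threshold theorem for $n\ge k^{r+1/10}$

Let $g:\Omega\to\{\pm1\}$ have degree at most $r$, and let $J$ be the set of bits on which it depends. Its NTK predictor $\mu$ is the $\mathcal H$-orthogonal projection of $g$ onto the span of the $K_{x_j}$. In particular, for every sample,
$$\|\mu\|_\infty\le\|\mu\|_{\mathcal H}\le\|g\|_{\mathcal H}\le Ck^{r/2}.\tag{4}$$
This supplies the deterministic bounds required by Lemmas A.1 and A.3.

Let $\mu^{(j)}$ be the predictor trained without $x_j$, and put $e_j=g(x_j)-\mu^{(j)}(x_j)$. On the event of Lemma A.2(i), set $\alpha=\mathbf K^{-1}g(X)$ and $u(x)=\mathbf K^{-1}K(X,x)$. Then $\mu=\sum_j\alpha_jK_{x_j}$, and the classical leave-one-out identities hold:
$$\mu-\mu^{(j)}=e_ju_j,\qquad\alpha_j=e_j(\mathbf K^{-1})_{jj}.\tag{5}$$
Indeed, both sides of the first lie in the span of the $K_{x_i}$ and agree on $X$. The second compares their coefficients of $K_{x_j}$.

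### C.1 Preliminary error bounds

**Lemma C.1.** *Suppose $g$ has degree at most $d$, where $1\le d\le r$. For every $n$, we have $\|g-\mu\|_{\mathcal H}\prec k^d/\sqrt n$. For $n\le k^{2r+1}$,*
$$\|g-\mu\|_2+\max_j|e_j|+\|\alpha\|_\infty+\|g-\mathbb E\mu\|_\infty\prec\min(1,k^d/n).$$
*The Fourier support of $\mathbb E\mu$ is contained in that of $g$.*

*Proof.* Put $g^\sharp=\sum_S\hat g(S)\chi_S/\nu_{|S|}$. Then $|g^\sharp|\le Ck^d$ and $g=\mathbb E_z[g^\sharp(z)K_z]$. As $\mu$ is a projection,
$$\|g-\mu\|_{\mathcal H}\le\Big\|g-\frac1n\sum_jg^\sharp(x_j)K_{x_j}\Big\|_{\mathcal H}.$$
The right side has mean at most $Ck^d/\sqrt n$ and bounded differences $Ck^d/n$. McDiarmid's inequality gives the first claim.

Apply Lemma A.2(iv) to $g-\mu$, which vanishes on $X$, to get $\|g-\mu\|_2\prec k^d/n$. Apply it to $\mu$, using $\|\mu\|_{\mathcal H}^2=g(X)^\top\mathbf K^{-1}g(X)\le Cn$, to get $\|g-\mu\|_2\prec1$. The same bounds for $\mu^{(j)}$ and Lemma A.1 control $e_j$; the case $n=1$ is trivial. Then (5) controls $\alpha$.

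The linear operator taking a target to its expected predictor commutes with every coordinate sign flip. It is therefore diagonal in the basis $(\chi_S)$, which proves the support claim. By granularity, $\|g-\mathbb E\mu\|_\infty\le2^{r-1}\mathbb E\|g-\mu\|_2$. By (4), the exceptional events contribute negligibly to this expectation. ∎

**Lemma C.2.** *Let $\mathcal G$ be a finite deterministic set of functions with $\|h\|_{\mathcal H}\le2$. Suppose $\max_{h\in\mathcal G}\|\mathbf K^{-1}h(X)\|\prec\sigma$ for a deterministic $\sigma\ge k^{-C}$. Then*
$$\max_{h\in\mathcal G}|\langle\mu-\mathbb E\mu,h\rangle_{\mathcal H}|\prec\min(1,\theta)\,\sigma\sqrt{\ln(2|\mathcal G|)}.$$
*The hypothesis on $\mathbf K^{-1}h(X)$ holds whenever $\max_{h\in\mathcal G}\|h\|_{\mathcal H}\le\sigma$.*

*Proof.* Take $V=(\langle\mu,h\rangle_{\mathcal H})_{h\in\mathcal G}$, and define $V_j$ using $\mu^{(j)}$. By (5), $\delta_j(h)=e_j(\mathbf K^{-1}h(X))_j$. So $\max_h(\sum_j\delta_j(h)^2)^{1/2}\prec\min(1,\theta)\sigma$. Given $X$, Hoeffding's inequality and a union bound over $\mathcal G$ verify the hypothesis of Lemma A.3.

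For the last claim, w.o.p. $\|\mathbf K^{-1}h(X)\|^2\le Ch(X)^\top\mathbf K^{-1}h(X)\le C\|h\|_{\mathcal H}^2$ for all $h$. ∎

Taking $\mathcal G=\{K_x:x\in\Omega\}$ and using Lemma C.1 gives
$$\|\mu-g\|_\infty\prec\sqrt k\,\theta.\tag{6}$$

### C.2 A uniform expansion of the predictor

**Proposition C.3.** *Let $k^{r+1/10}\le n\le k^{r+2/3}$. Put $\lambda=\bar\gamma_r/(n\nu_r)$ and $W(x)=\frac\lambda n\sum_jg^{=r}(x_j)Q_r(x_j,x)$. Then*
$$\|\mu-g-W\|_\infty\prec\sqrt k\,\theta^2+\sqrt\theta.$$

*Proof.* Put $\eta=\sqrt\theta+(k\theta)^{-1/2}$, so $k^{-1/2}\le\eta\le2k^{-1/20}$. Let $\phi(x)=(\chi_S(x))_{|S|\le r}$, let $\Phi$ have rows $\phi(x_j)^\top$, and let $\Xi=\operatorname{diag}(\nu_{|S|})_{|S|\le r}$. Define
$$B=\mathbf K_{>r}/\bar\gamma_r,\qquad G=\Phi^\top B^{-1}\Phi/n,\qquad\Lambda=\bar\gamma_r\Xi^{-1}/n,\qquad R=(G+\Lambda)^{-1}.$$
We have $\|\Lambda\|=\lambda\le C\theta$. Lemma A.2(ii) and (iii) give $\|B^{-1}-I\|+\|R-I\|\prec\eta$, and $\|\Phi\|\le2\sqrt n$ w.o.p.

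Since $\mathbf K=\Phi\Xi\Phi^\top+\bar\gamma_rB$, we have $\mathbf KB^{-1}\Phi=n\Phi\Xi(G+\Lambda)$. Equivalently,
$$\mathbf K^{-1}\Phi\Xi=\tfrac1nB^{-1}\Phi R.\tag{7}$$

*Step 1: the leave-one-out errors.* Write $g=\beta^\top\phi$. By (7), the coefficient vector of $\mu^{\le r}$ is $\Xi\Phi^\top\mathbf K^{-1}\Phi\beta=RG\beta=\beta-R\Lambda\beta$. The diagonal entries of $\Lambda$ equal $\lambda$ in degree $r$ and are $O(\theta/k)$ in lower degrees. Thus
$$\|(g-\mu)^{\le r}-\lambda g^{=r}\|_2\prec\theta\eta.$$
By (1) and Lemma C.1, $\|(g-\mu)^{>r}\|_2\prec\theta(k\theta)^{-1/2}\le\theta\eta$. These estimates also hold for $\mu^{(j)}$, since deleting a point changes $\lambda$ by $O(\theta/n)$. Lemma A.1 yields
$$\max_j|e_j-\lambda g^{=r}(x_j)|\prec\theta\eta.\tag{8}$$

*Step 2: the weights $u(x)$.* By (7) and Lemma A.2(v) with $m=r$,
$$u(x)=\tfrac1nB^{-1}\Phi R\phi(x)+\mathbf K^{-1}\mathbf s'(x)+\mathbf K^{-1}\mathbf s(x).$$
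The vector $\phi(x)$ has norm at most $Ck^{r/2}$, and its entries of degree below $r$ have norm at most $Ck^{(r-1)/2}$. So, simultaneously for all $x$, the first term differs from $Q_r(X,x)/n$ by a vector of norm $\prec\eta\sqrt\theta=\theta+k^{-1/2}$. The second term has norm $\prec(k\theta)^{-1/2}$. With $\omega=\theta+(k\theta)^{-1/2}$, we obtain
$$u(x)=\tfrac1nQ_r(X,x)+v(x)+\mathbf K^{-1}\mathbf s(x),\qquad\max_x\|v(x)\|\prec\omega.\tag{9}$$
Also $\max_x\|Q_r(X,x)/n\|\le C\sqrt\theta$ w.o.p.

*Step 3: all states at once.* Take $V=\mu-W$. Define $V_j$ by using $\mu^{(j)}$ and omitting the $j$-th summand of $W$. By (5) and (9),
$$\delta_j(x)=\Big[\big(e_j-\lambda g^{=r}(x_j)\big)\frac{Q_r(x_j,x)}n+e_jv_j(x)\Big]+e_j\big(\mathbf K^{-1}\mathbf s(x)\big)_j.$$
By (8) and Lemma C.1, the bracket, as a vector in $j$, has norm $\prec\theta\omega$ simultaneously for all $x$. Condition on $X$. By Hoeffding's inequality and a union bound over $\Omega$, the bracket contributes $\prec\sqrt k\,\theta\omega$ to $\|\sum_j(p-\xi_j)\delta_j\|_\infty$.

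The remaining term contributes at most
$$\max_x\|\mathbf s(x)\|_1\cdot\max_{l\in[n]}\Big|\sum_j(p-\xi_j)e_j(\mathbf K^{-1})_{jl}\Big|\prec\theta.$$
Here Hoeffding's inequality is needed for only $n$ sums, and the columns of $\mathbf K^{-1}$ have bounded norm.

Lemma A.3 now gives $\|V-\mathbb EV\|_\infty\prec\sqrt k\,\theta\omega=\sqrt k\,\theta^2+\sqrt\theta$. Finally, $\mathbb EW=\lambda g^{=r}$, so $\|\mathbb EV-g\|_\infty\prec\theta$ by Lemma C.1. ∎

### C.3 The extremes of the leading term

**Proposition C.4.** *Let $n$ be as in Proposition C.3, and suppose $g^{=r}\ne0$. For either choice of sign, put $y=\pm g^{=r}/\|g^{=r}\|_2$ and*
$$H(x)=\frac1{\sqrt{nD_r}}\sum_jy(x_j)Q_r(x_j,x).$$
*Let $A\subseteq\Omega$ be a subcube obtained by fixing the bits in $J$. For every fixed $\epsilon>0$, w.o.p. $|k^{-1/2}\max_AH-E_r|\le\epsilon$.*

*Proof. Step 1: truncation.* By granularity, $|y|\le C$. Let $q_x(z)=Q_r(z,x)/\sqrt{D_r}$ and $\bar q_x(z)=q_x(z)\mathbf 1\{|x^\top z|\le\tau\sqrt k\}$. By (3), $|\bar q_x|\le C\tau^r$. Also $\|q_x-\bar q_x\|_2^2\le2D_re^{-\tau^2/2}$, which is smaller than every inverse polynomial. Define
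$$Z_j(x)=y(x_j)\bar q_x(x_j)-\mathbb E[y\bar q_x],\qquad\bar H=n^{-1/2}\sum_jZ_j.$$
We have $\mathbb E[yq_x]=y(x)/\sqrt{D_r}$. Together with (3) and Lemma A.2(v), this shows that w.o.p.
$$\|H-\bar H\|_\infty\le Cn^{-1/2}k^{\max(r,2)/2}+C\sqrt{n/D_r}=o(\sqrt k).$$
McDiarmid's inequality gives $\max_A\bar H-\mathbb E\max_A\bar H\prec1$. It remains to compute this expectation.

*Step 2: covariance.* Let $q_x^\circ$ keep the Fourier terms of $q_x$ whose sets are disjoint from $J$. Then $\|q_x-q_x^\circ\|_2^2\le r|J|/k$. By independence, $\mathbb E[y^2q_x^\circ q_{x'}^\circ]=\mathbb E[q_x^\circ q_{x'}^\circ]$. Hence, uniformly in $x$ and $x'$,
$$\operatorname{Cov}(Z_1(x),Z_1(x'))=\frac{Q_r(x,x')}{D_r}+O(k^{-1/2})=\Big(\frac{x^\top x'}k\Big)^r+O(k^{-1/2}).\tag{10}$$
The last step compares sampling $r$ indices with and without replacement.

*Step 3: Gaussian comparison.* For $h\in\mathbb R^A$, put
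$$\mathcal F(h)=\frac1{\tau k}\ln\sum_{x\in A}e^{\tau\sqrt k\,h(x)}.$$
Then $0\le\mathcal F(h)-k^{-1/2}\max_Ah\le(\ln2)/\tau$. The absolute values of the second partial derivatives sum to at most $2\tau$, and those of the third sum to at most $6\tau^2\sqrt k$.

Take $\Gamma$ independent of $X$, and let $h_s=\sqrt s\,\bar H+\sqrt{1-s}\,\Gamma$ on $A$. Then
$$2\frac d{ds}\mathbb E\mathcal F(h_s)=\frac1{\sqrt{sn}}\sum_j\mathbb E\langle\nabla\mathcal F(h_s),Z_j\rangle-\frac1{\sqrt{1-s}}\mathbb E\langle\nabla\mathcal F(h_s),\Gamma\rangle.$$
By Gaussian integration by parts, the subtracted term equals $\mathbb E\langle\nabla^2\mathcal F(h_s),\operatorname{Cov}\Gamma\rangle$.

In the $j$-th summand, expand $\nabla\mathcal F$ to first order around $h_s-\sqrt{s/n}\,Z_j$, which is independent of $Z_j$. The constant term has mean zero. The Taylor remainder costs $O\big((s/n)\tau^{3r+2}\sqrt k\big)$, and so does moving the Hessian back to $h_s$. The first term is therefore
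$$\mathbb E\langle\nabla^2\mathcal F(h_s),\operatorname{Cov}Z_1\rangle+O\big(\tau^{3r+2}\sqrt{k/n}\big).$$
By (10) and $n\ge k^{11/10}$, the derivative is $o(1)$ uniformly in $s$. Thus $\mathbb E\max_A\bar H=\mathbb E\max_A\Gamma+o(\sqrt k)$.

The maxima of $\Gamma$ over the $2^{|J|}$ subcubes have the same law. Each is subgaussian about its mean with variance proxy one. Hence $0\le\mathbb E\max_\Omega\Gamma-\mathbb E\max_A\Gamma\le\sqrt{2|J|\ln2}$, and the definition of $E_r$ completes the proof. ∎

### C.4 Computing the margin

If $n\ge k^{2r+1}$, then (1) and Lemma C.1 give $\|\mu-g\|_\infty\prec k^{-1/2}$. If $k^{r+2/3}\le n\le k^{2r+1}$, then (6) gives $\|\mu-g\|_\infty\prec k^{-1/6}$. In both ranges $n_*/n\to0$, and a union bound over the output bits proves (a).

Now let $k^{r+1/10}\le n\le k^{r+2/3}$. On each subcube $A$ of Proposition C.4, $g$ is constant. So on $A$,
$$-gW=\lambda\|g^{=r}\|_2\sqrt{D_r/n}\;H$$
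for the appropriate sign of $y$. Since $\lambda=(1+o(1))\gamma_rD_r/(a_rn)$, that proposition gives
$$\max_\Omega(-gW)=(1+o(1))\frac{\|g^{=r}\|_2}w\Big(\frac{n_*}n\Big)^{3/2},$$
where the $o(1)$ is w.o.p. smaller than any fixed tolerance. The formula is trivial if $g^{=r}=0$. Proposition C.3 and a union bound over the output bits yield
$$M=1-(1+o(1))(n_*/n)^{3/2}+\mathrm{err},\qquad\mathrm{err}\prec\sqrt k\,\theta^2+\sqrt\theta.$$

If $n\ge\varepsilon n_*$, then $\theta=O(k^{-1/3})$ and $\mathrm{err}\prec k^{-1/6}$. This completes (a).

If $n\le(1-\varepsilon)n_*$, then $ck^{-1/3}\le\theta\le k^{-1/10}$. Since $(n_*/n)^{3/2}\asymp\sqrt k\,\theta^{3/2}$, we have $\mathrm{err}\prec k^{-1/20}(n_*/n)^{3/2}$. This proves (b) for $n\ge k^{r+1/10}$. ∎

## D Proof of the threshold theorem for $n\le k^{r+1/10}$

Let $g$ be an output bit of degree exactly $r$, and keep the notation of Appendix C. Let $\mathcal E$ be the event that $g\mu\ge0$ on all of $\Omega$. It suffices to show that $\mathbb P(\mathcal E)\to0$.

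Since $g$ is not constant, its value at any state can be reversed by changing bits in $J$. Writing $z^i$ for $z$ with bit $i$ flipped, we therefore have, on $\mathcal E$,
$$\|\mu\|_\infty\le|J|\max_{i\in J,\,z\in\Omega}|\mu(z)-\mu(z^i)|.\tag{11}$$

First let $n\le k^{1/10}$. W.o.p. $\|\mu\|_{\mathcal H}^2\le Cn$. Since $\vartheta'(s)\le C(1-s)^{-1/2}$,
$$\|K_z-K_{z^i}\|_{\mathcal H}^2=2\big(1-\vartheta(1-1/k)\big)\le Ck^{-1/2}.$$
The right side of (11) is then $O(k^{-1/5})$, whereas $|\mu(x_1)|=1$. So $\mathbb P(\mathcal E)\to0$.

For the remaining $n$, choose $m\in[r]$ with $k^{m-9/10}\le n\le k^{m+1/10}$. Put $\kappa=1+n/k^m$. Let $\mathbf b$ be the vector of coefficients $\hat\mu(T)$ with $|T|=m$ and $T\not\subseteq J$. We derive incompatible bounds on $\|\mathbf b\|$.

### D.1 An upper bound when all signs are correct

By Lemma C.1 and Lemma A.2(v),
$$\|\mu^{>L}\|_\infty\le\|\alpha\|_\infty\max_x\|K_{>L}(X,x)\|_1\prec1.$$
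The functions $h=(K_z-K_{z^i})^{\le L}$ satisfy
$$\|h\|_{\mathcal H}^2=4\sum_{q\le L}\frac qkD_q\nu_q\le\frac{4L}k.$$
Apply Lemma C.2 to these at most $|J|2^k$ functions. Since $\mathbb E\mu$ has degree at most $r$ and $\|\mathbb E\mu\|_\infty\prec1$, we get $\max_{i,z}|\mu^{\le L}(z)-\mu^{\le L}(z^i)|\prec1$. On $\mathcal E$, inequality (11) now gives $\|\mu\|_\infty\prec1$, and hence $\|\mu^{\le L}\|_\infty\prec1$.

For fixed $x$, the polynomial $s\mapsto\sum_{q\le L}s^q\mu^{=q}(x)$ is the multilinear extension of $\mu^{\le L}$ at $sx$. It is bounded by $\|\mu^{\le L}\|_\infty$ on $[-1,1]$, so its coefficients are at most $C\|\mu^{\le L}\|_\infty$. Thus $\|\mu^{=m}\|_\infty\prec1$ on $\mathcal E$.

Next let $T\not\subseteq J$ with $|T|\le m$. The coefficient $\hat\mu(T)=\langle\mu,\nu_{|T|}\chi_T\rangle_{\mathcal H}$ has mean zero by Lemma C.1. The same lemma, applied to the target $\chi_T$, gives $\|\mathbf K^{-1}\chi_T(X)\|\prec\sqrt n\min(1,k^{|T|}/n)$. Lemma C.2 with $\mathcal G=\{\nu_{|T|}\chi_T\}$ yields
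$$\hat\mu(T)\prec\min\big(\sqrt n\,k^{-|T|},\ n^{-1/2}\big).\tag{12}$$
Combining this with the Bohnenblust–Hille inequality for $\mu^{=m}$, we obtain on $\mathcal E$
$$\|\mathbf b\|^2\le\|\mathbf b\|_\infty^{2/(m+1)}\sum_T|\mathbf b_T|^{2m/(m+1)}\prec\big(nk^{-2m}\big)^{1/(m+1)}.\tag{13}$$

### D.2 A lower bound from interpolation

Let $\Psi$ have columns $\chi_T(X)$ for the sets $T$ indexing $\mathbf b$. Then $\mathbf b=\nu_m\Psi^\top\alpha$. Lemma A.2(ii) and (iii) give $\|\Psi\|^2\prec\kappa k^m$ and $\|\mathbf K_{>m-1}\|\prec\kappa$.

*Step 1: $\alpha$ is large.* Interpolation gives $\mathbf K_{>m-1}\alpha=(g-\mu^{\le m-1})(X)$. The function $g-\mu^{\le m-1}$ lies in the span of the $\chi_S$ with $|S|<m$ and of $g^{>m-1}/\|g^{>m-1}\|_2$. This is a bounded orthonormal family of size $O(k^{m-1})=O(nk^{-1/10})$. By Lemma A.2(iii) and granularity, w.o.p.
$$\|\mathbf K_{>m-1}\alpha\|\ge\tfrac12\sqrt n\,\|g^{>m-1}\|_2\ge2^{-r}\sqrt n.$$
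Therefore
$$\sqrt n\prec\kappa\|\alpha\|.\tag{14}$$

*Step 2: a decomposition of $\alpha$.* Let $\mu_J$ collect the terms of $\mu^{\le m}$ with $T\subseteq J$. Let $\mu_-$ collect those with $T\not\subseteq J$ and $|T|<m$. Then $h=g-\mu_J$ depends only on the bits in $J$, and interpolation gives
$$\bar\gamma_m\alpha=h(X)-\Psi\mathbf b-\mathbf v,\qquad\mathbf v=\mu_-(X)+\Delta_m\alpha.\tag{15}$$
By (12), $\|\mu_-\|_2^2\prec k^{m-1}/n$. Using Lemma A.2(ii), (iii) and $\|\alpha\|\prec\sqrt n$, we get
$$\|\mathbf v\|\prec\eta\sqrt n,\qquad\text{where now }\ \eta=\sqrt{k^{m-1}/n}+\sqrt{n/k^{m+1}}.$$

*Step 3: $\Psi^\top$ is bounded below on functions of $J$.* Let $\mathcal E'$ be the event that
$$\|\Psi^\top h'(X)\|\ge ck^{m/2}\|h'(X)\|\quad\text{for every function $h'$ of the bits in $J$}.\tag{16}$$
We claim that $\mathbb P(\mathcal E')\to1$ for a suitable $c$. Condition on the $J$-coordinates of the sample. The vectors $h'(X)$ then form a fixed space of dimension at most $2^{|J|}$.

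Let $\Psi_0$ keep the $D'=\binom{k-|J|}m$ columns of $\Psi$ whose sets are disjoint from $J$. Write $\Psi_0\Psi_0^\top=D'I+O$. The matrix $O$ has zero diagonal, and its entries above the diagonal are centered and uncorrelated, with variance $D'$. So $\mathbb E(v^\top Ov')^2\le2D'$ for fixed unit vectors $v,v'$. Chebyshev's inequality, applied to all pairs from an orthonormal basis of the space, proves the claim.

*Step 4: the bound.* By (15), $\Psi^\top h(X)=\bar\gamma_m\mathbf b/\nu_m+\Psi^\top(\Psi\mathbf b+\mathbf v)$. On $\mathcal E'$, (15) and (16) therefore give
$$\|\alpha\|\le Ck^{-m/2}\|\Psi^\top h(X)\|+C\|\Psi\mathbf b+\mathbf v\|\prec\kappa k^{m/2}\|\mathbf b\|+\eta\sqrt{\kappa n}.$$
With (14), this becomes
$$\sqrt n\prec\kappa^2k^{m/2}\|\mathbf b\|+\kappa^{3/2}\eta\sqrt n.$$
If $n\le k^m$, then $\kappa\le2$ and $\eta\le2k^{-1/20}$. If $n\ge k^m$, then $\kappa\le2k^{1/10}$ and $\eta\le2k^{-9/20}$. In both cases $\kappa^{3/2}\eta\le Ck^{-1/20}$, so the last term can be absorbed into the left side. Hence, on $\mathcal E'$,
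$$nk^{-m}\prec\kappa^4\|\mathbf b\|^2.\tag{17}$$

### D.3 Conclusion

On $\mathcal E\cap\mathcal E'$, outside an event of vanishing probability, (13) and (17) imply
$$\big(n/k^{m-1}\big)^{m/(m+1)}\le k^{1/100}\kappa^4.$$
If $n\le k^m$, the left side is at least $k^{1/20}$, while $\kappa^4\le16$. If $n\ge k^m$, the left side is at least $k^{1/2}$, while $\kappa^4\le16k^{2/5}$. In both cases the inequality is false for large $k$. Since $\mathbb P(\mathcal E')\to1$, it follows that $\mathbb P(\mathcal E)\to0$. This proves (b) in the remaining range and completes the proof of Theorem 5.1. ∎
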